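# Low-Degree Nodes Set the Over-smoothing Threshold of Graph Neural Networks on Sparse Erdős–Rényi Graphs

Claude

*Autonomous unpublished manuscript*

## Abstract

Oono and Suzuki proved that a Graph Convolutional Network (GCN) over-smooths when its weights have spectral norm below $1/\lambda$, where $\lambda$ is the non-trivial spectral radius of the normalized adjacency matrix with self-loops. They bounded $\lambda$ on Erdős–Rényi graphs of mean degree $d\gg\log N$. We ask what sets this threshold on sparser graphs, and whether the self-loops matter. We find the exact asymptotics in three regimes. Near and above connectivity, the threshold is an explicit function of the minimum degree. At $d=\log N$ it tends to $2$, whereas without self-loops it diverges. At smaller multiples of $\log N$ it descends a staircase of algebraic numbers. For fixed $d>1$,

$$1-\lambda\sim\frac1{3\log^2N}\Big(\int_{-\infty}^{\infty}\sqrt{(d-\log d-x^2-e^{-x^2})_+}\,dx\Big)^2 .$$

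Replacing $3$ by $2$ gives the spectral gap of simple random walk on the giant component, for which we know of only order-of-magnitude results.

## 1 Introduction

A GCN (Kipf & Welling, 2017) adds a self-loop to every node and then alternates local averaging with weight matrices and ReLU. Oono & Suzuki (2020) showed that, for weights of norm less than $1/\lambda$, the output approaches a space that records only components and degrees. On $G_{N,p}$ with $d=Np\gg\log N$, they bounded $1/\lambda$ from below by a multiple of $\sqrt{d/\log N}$. They left sparse graphs open.

Their proof transfers an estimate for the ordinary normalized Laplacian to the one with self-loops. At their densities the two behave alike. We show that this fails at $p=\log N/N$, the density they use as an illustration. A node of degree $k$ keeps a fraction $1/(k+1)$ of its own signal, and this can create an eigenvalue far outside the bulk. On still sparser graphs, pendant paths and then pendant trees take over this role.

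The paper makes four contributions.

- We compute the leading constant of the spectral gap for $1<d\ll\log N$, with and without self-loops (Theorem 1).
- We find the limit of $\lambda$ for $d\sim b\log N$ with $b<1$, away from its jumps (Theorem 2).
- We express $\lambda$ through the minimum degree for $d\ge(\frac12+\varepsilon)\log N$, and locate a phase transition just above connectivity (Theorem 3).
- We show that these rare structures protect few nodes. For $d\to\infty$ at any rate, bounded features over-smooth on almost all nodes up to weight norm $\sqrt d/2$ (Theorem 4).

## 2 Related Work

**Over-smoothing.** Li et al. (2018) described the phenomenon for linear propagation. Cai & Wang (2020) recast the non-linear theorem in terms of Dirichlet energy. Epping et al. (2024) found a non-smoothing phase in infinitely wide random networks. We study the value of the threshold that holds for all weights.

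**Logarithmic Degree.** Without self-loops, $\lambda=O(d^{-1/2})$ for $d\ge C\log N$ (Coja-Oghlan, 2007), and even for $d\ge(\frac12+\varepsilon)\log N$ (Hoffman et al., 2021). Theorem 3 shows that the latter bound fails for the GCN operator. High-degree nodes create outliers of the adjacency matrix (Alt et al., 2021; Tikhomirov & Youssef, 2021), whereas ours come from low-degree nodes. We use the non-backtracking estimate of Benaych-Georges et al. (2020) and follow Alt et al. in converting it to a quadratic-form bound.

**Bounded Degree.** Fountoulakis & Reed (2008) and Benjamini et al. (2014) showed that the giant component mixes in time $\Theta(\log^2N)$, which is also the order of the inverse gap. To our knowledge, the constant for the gap has not been determined. Bray & Rodgers (1988) and Khorunzhiy et al. (2006) studied the density of small Laplacian eigenvalues using long chains. Our Lemma 1 is in the spirit of the decorated expanders of Benjamini et al. Our tree count uses Joyal's spine decomposition and the Modica–Mortola trick from the calculus of variations.

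## 3 Problem Setting and Main Result

### 3.1 Notation

Let $G=(V,E)$ have adjacency matrix $A$ and degree matrix $D$. Put

$$\tilde A=A+\tau I,\qquad \tilde D=D+\tau I,\qquad P=\tilde D^{-1/2}\tilde A\tilde D^{-1/2}.$$

We take $\tau=1$ unless stated otherwise. For $\tau=0$ we discard isolated nodes. Let $\lambda$ be the largest modulus among the eigenvalues of $P$ other than $1$, and let $\mu$ be the smallest positive eigenvalue of $I-P$. The eigenvalues of $I-P$ are the min–max values of $\mathcal E(f)/\|f\|^2$, where

$$\mathcal E(f)=\sum_{uv\in E}(f_u-f_v)^2,\qquad\|f\|^2=\sum_v(\deg v+\tau)f_v^2 .$$

For $G=G_{N,p}$ we write $d=Np$. Limits are in probability, and "whp" means with probability tending to $1$.

### 3.2 Over-smoothing Threshold

A GCN is the dynamics $X^{(l+1)}=\sigma(PX^{(l)}W_l)$, where $\sigma$ is ReLU. Let $s=\sup_l\|W_l\|_2$. Let $d_{\mathcal M}$ be the Frobenius distance to $\mathcal M=\{X:PX=X\}$. We define $s^*$ as the supremum of those $s$ for which $d_{\mathcal M}(X^{(l)})\to0$ for all widths, weights and inputs.

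**Proposition 1.** *If $\lambda>0$, then $s^*=1/\lambda$.*

*Proof.* Theorem 2 of Oono & Suzuki states that $d_{\mathcal M}(X^{(l)})\le(s\lambda)^ld_{\mathcal M}(X^{(0)})$. Conversely, let $e=\tilde D^{1/2}\mathbf 1$. Take an eigenvector $u$ with eigenvalue $\lambda'=\pm\lambda$, scaled so that $|u|\le e$. Let $W$ be symmetric, with eigenvalue $1$ on $(1,1)$ and $1/\lambda'$ on $(1,-1)$. Then $\|W\|_2=1/\lambda$, and $[e+u,\ e-u]$ is a fixed point outside $\mathcal M$. ∎

### 3.3 Main Result

Define

$$J(d)=\int_{-\infty}^{\infty}\sqrt{(d-\log d-x^2-e^{-x^2})_+}\,dx .$$

**Theorem 1.** *Let $\tau\in\{0,1\}$. Suppose that $d>1$ is fixed, or that $d\to\infty$ with $d=o(\log N)$. Then*

$$\mu\sim\frac{J(d)^2}{(2+\tau)\log^2N},$$

*and the same holds for the giant component alone. For $\tau=1$, whp $\lambda=1-\mu$.*

The longest bare pendant path would give the same integral without the term $e^{-x^2}$, namely $\frac\pi2(d-\log d)$. This is asymptotically correct as $d\to\infty$, but too large for every fixed $d$. The trees that attain the constant are paths carrying bushes that grow heavier toward the free end. See Appendix A for the proof.

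Next, define $\Lambda_m$ through the Dirichlet problem on a pendant path with $m$ nodes:

$$1-\Lambda_m=\min_{a\ne0,\ a_0=0}\frac{\sum_{j=1}^m(a_j-a_{j-1})^2}{\sum_{j=1}^m(2a_j^2+a_{j-1}^2)} .$$

The sequence is increasing, with $\Lambda_1=\frac12$, $\Lambda_2=\frac56$ and $\Lambda_3\approx0.920$.

**Theorem 2.** *If $d/\log N\to b\in(\frac1{m+1},\frac1m)$ for an integer $m\ge1$, then $\lambda\to\Lambda_m$.*

**Theorem 3.** *Suppose that $\liminf d/\log N>\frac12$ and $p\to0$. Let $\delta$ be the smallest non-zero degree, and let $\kappa=\min(\delta+1,\sqrt d)$. Then*

$$\lambda\sim\frac1\kappa+\frac\kappa d .$$

See Appendix B for both proofs. For $d\gg\log N$, Theorem 3 reduces to $\lambda\sim2/\sqrt d$, which already follows from Benaych-Georges et al. (2020).

Nodes of degree $k$ first appear when $Nd^ke^{-d}/k!$ passes from $o(1)$ to $\omega(1)$ (Bollobás, 2001, Chapter 3). In the three cases below, this gives $\delta=1$, $\delta=\lceil t\rceil$ and $\delta\sim a\sqrt d$, respectively.

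**Corollary 1.**

1. *If $d=\log N$, then $s^*\to2$.*
2. *If $d=\log N+t\log\log N$ with $t>0$ not an integer, then $s^*\to\lceil t\rceil+1$.*
3. *If $d=\log N+\frac a2\sqrt{\log N}\log\log N$, then $\lambda\sqrt d$ tends to $a+1/a$ for $0<a\le1$, and to $2$ for $a\ge1$.*

The last transition has the form familiar from spiked random matrices (Baik et al., 2005).

## 4 Application to GCN

Proposition 1 turns the theorems into the following diagram.

| Mean degree | Threshold $s^*$ | Cause |
|---|---|---|
| fixed $d>1$, or $1\ll d\ll\log N$ | $1+(1+o(1))\dfrac{J(d)^2}{3\log^2N}$ | pendant trees |
| $b\log N$ with $\frac1{m+1}<b<\frac1m$ | $\to1/\Lambda_m$ | pendant paths |
| above $(\frac12+\varepsilon)\log N$, with $\delta+1<\sqrt d$ | $\sim\big(\frac1{\delta+1}+\frac{\delta+1}d\big)^{-1}$ | self-loop at a minimum-degree node |
| above $(\frac12+\varepsilon)\log N$, with $\delta+1\ge\sqrt d$ | $\sim\sqrt d/2$ | bulk spectrum |

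In the first three rows, the threshold is set by a few nodes. Crossing it does not help the others, provided the features stay bounded.

**Theorem 4.** *Let $d\to\infty$ and $p\to0$, and fix $\gamma\in(0,1)$. There is $c>0$ such that whp the following holds for every GCN with $s\le(1-\gamma)\sqrt d/2$ and every input. If all rows of all $Z^{(l)}=\tilde D^{-1/2}X^{(l)}$ have norm at most $1$, then the root-mean-square deviation of the rows of $Z^{(l)}$ from their mean is at most $(1-\gamma/2)^l+e^{-cd}$.*

See Appendix C for the proof.

## 5 Discussion

**Role of Self-loops.** For fixed $d$, self-loops multiply the gap by $2/3$. For $d\sim b\log N$ with $\frac12<b<1$, they raise $\lambda$ from $O(d^{-1/2})$ to $\frac12$. The bulk value $2/\sqrt d$ is reached only when the minimum degree reaches $\sqrt d$.

**Limitations.** We do not treat $d\le1$, $d\to1$, or the jump windows $d\sim(\log N)/m$ with $m\ge2$. Theorem 1 concerns the relaxation time and does not give the constant for total-variation mixing. The asymptotic parameter is $\log N$, so convergence may be slow, and we report no experiments. Finally, $s^*$ refers to the unnormalized distance $d_{\mathcal M}$. See Zhang et al. (2025) for scale-invariant alternatives.

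## 6 Conclusion

We determined the over-smoothing threshold of GCNs on Erdős–Rényi graphs from bounded degree through the connectivity transition, outside the windows above. Until the minimum degree reaches $\sqrt d$, rare low-degree structures set the threshold. The same analysis gives the leading constant of the relaxation time of the giant component.

## A Proof of Theorem 1

We reduce the gap to a Dirichlet eigenvalue of a small tree, and then count the trees for which this eigenvalue is small.

### A.1 Localization

For $S\subset V$, let $e(S)$ and $\partial S$ count the edges inside $S$ and leaving $S$. Put $\operatorname{vol}S=2e(S)+\partial S+\tau|S|$. Let $\mu(S)$ be the minimum of $\mathcal E(f)/\|f\|^2$ over $f$ supported on $S$. A connected set $T$ is an *$\varepsilon$-trap* if $\partial T\le\varepsilon\operatorname{vol}T$ and $T$ has at most half the volume of its component.

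**Lemma 1.** *In any graph with an edge, $\mu^{-1/2}\le\sqrt2/\varepsilon+\max_T\mu(T)^{-1/2}$. The maximum is over $\varepsilon$-traps, and is $0$ if there are none.*

*Proof.* Take an eigenfunction for $\mu$ on one component. Let $f$ be its positive or negative part, whichever has support of smaller volume. Testing the eigenvalue equation against $f$ gives $\mathcal E(f)\le\mu\|f\|^2$.

Consider the connected components of the sets $\{f>t\}$, $t\ge0$. Any two are nested, or disjoint and non-adjacent. Let $T_1,\dots,T_k$ be maximal among those that are $\varepsilon$-traps. Let $t_i$ be the largest value of $f$ at an outside neighbour of $T_i$, and put

$$g_i=(f-t_i)\mathbf 1_{T_i},\qquad g=\sum_ig_i,\qquad h=f-g .$$

The increments of $g$ and $h$ have the same sign on every edge. Hence $\mathcal E(h)\le\mathcal E(f)$ and $\sum_i\mathcal E(g_i)=\mathcal E(g)\le\mathcal E(f)$. In particular, $\|g\|^2\le\mathcal E(f)\max_i\mu(T_i)^{-1}$.

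The set $\{h>t\}=\{f>t\}\setminus\bigcup_{t_i\le t}T_i$ is a union of components of $\{f>t\}$. None of these lies inside a $T_i$: if $t_i>t$, a component meeting $T_i$ also contains an outside neighbour of $T_i$. So none is a trap, and $\partial\{h>t\}\ge\varepsilon\operatorname{vol}\{h>t\}$. Integrating against $2t\,dt$ gives

$$\varepsilon\|h\|^2\le\sum_{uv\in E}|h_u^2-h_v^2|\le\sqrt{2\mathcal E(h)}\,\|h\| .$$

The lemma follows from $\sqrt{\mathcal E(f)/\mu}\le\|f\|\le\|g\|+\|h\|$. ∎

### A.2 Rooted Trees

In a rooted tree $\mathsf t$, write $v^-$ for the parent of $v$. The parent of the root is an extra node at which all functions vanish. Put

$$\mathcal E_{\mathsf t}(g)=\sum_v(g_v-g_{v^-})^2,\qquad\nu(\mathsf t)=\min_{g\ne0}\frac{\mathcal E_{\mathsf t}(g)}{\sum_vg_v^2} .$$

Let $\bar g_v$ be the sum of $|g_u-g_{u^-}|$ over $v$ and its ancestors $u$. Then $\bar g\ge|g|$, the function $\bar g$ is non-decreasing away from the root, and $\mathcal E_{\mathsf t}(\bar g)=\mathcal E_{\mathsf t}(g)$. A *pendant copy* of $\mathsf t$ is an induced copy with exactly one outgoing edge, which starts at the root.

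**Lemma 2.** *If $\mathsf t$ has $m$ nodes, then $\nu(\mathsf t)\ge4\sin^2\frac{\pi}{4m+2}$. For $\tau=1$, every pendant copy $T$ satisfies $\mu(T)\ge1-\Lambda_m$.*

*Proof.* List the values of $\bar g$ as $a_1\le\dots\le a_m$, with parents before children, and set $a_0=0$. The parent of the $j$-th node has value at most $a_{j-1}$. Hence

$$\mathcal E_{\mathsf t}(g)\ge\sum_j(a_j-a_{j-1})^2,\qquad\sum_vg_v^2\le\sum_ja_j^2,\qquad\sum_vg_{v^-}^2\le\sum_ja_{j-1}^2 .$$

So $\nu$ is minimized by the path, which has the stated value. For the second claim, use $\|g\|^2=\sum_v(2g_v^2+g_{v^-}^2)$. ∎

Let $z=de^{-d}$. A rooted tree on $[m]$ has *weight* $z^m/m!$, and $w(\mathcal F)$ denotes the total weight of a family $\mathcal F$. Families are closed under relabelling.

Recall that for $0\le\zeta\le1/e$, the series $\Phi(\zeta)=\sum_mm^{m-1}\zeta^m/m!$ is the solution of $\Phi e^{-\Phi}=\zeta$ in $[0,1]$. Put $y_c=\sqrt{d-1-\log d}$. For $y\in[0,y_c]$, define $x(y)\ge0$ by

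$$x^2+e^{-x^2}+y^2=d-\log d .$$

Then $x$ is continuous and decreasing, $x(y_c)=0$, and

$$\Phi(ze^{y^2})=e^{-x(y)^2},\qquad J:=J(d)=2\int_0^{y_c}x(y)\,dy. \tag{1}$$

**Lemma 3.** *Fix $d>1$ and let $n\to\infty$.*

*(a) For fixed $C$, the trees with at most $Cn$ nodes and $\nu(\mathsf t)\le n^{-2}$ have total weight at most $e^{-(J-o(1))n}$.*

*(b) For fixed $\gamma>0$, there is a family of trees of one size $m=O(n)$, with weight at least $e^{-(J+\gamma)n}$, whose pendant copies satisfy $\mu(T)\le\frac{1+\gamma}{(2+\tau)n^2}$.*

*Proof of (a).* Fix a large integer $K$. For each tree in question, choose a non-negative, non-decreasing $f$ with $\max f=y_c$ and $n^2\mathcal E_{\mathsf t}(f)\le\sum_uf_u^2$. Then $\mathcal E_{\mathsf t}(f)\le Cy_c^2/n$.

The *skeleton* consists of the root and the nodes whose subtrees have more than $n/K^2$ nodes. It has at most $CK^2+1$ leaves. Deleting its edges leaves a rooted *bush* $B_v$ at each skeleton node $v$. A node $u\in B_v$ is within distance $n/K^2$ of $v$, so Cauchy–Schwarz gives $f_u-f_v\le\sqrt C\,y_c/K$. Let $y_v$ be $f_v$ rounded down to a multiple of $y_c/K$. Summing over skeleton nodes,

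$$n^2\mathcal E_{\mathsf t}(f)\le\sum_vy_v^2|B_v|+O(n/K).$$

Let $v_1,\dots,v_k$ be the skeleton path from the root to a node whose bush contains a maximum of $f$, and put $f_{v_0}=0$. Since $x(y_v)\ge x(f_v)$, the inequality $a^2+b^2\ge2ab$ gives

$$n^2\mathcal E_{\mathsf t}(f)+\sum_vx(y_v)^2\ge2n\sum_{i=1}^kx(f_{v_i})(f_{v_i}-f_{v_{i-1}}).$$

The last sum is a Riemann sum of mesh $O(n^{-1/2})$ on $[0,y_c-O(1/K)]$. Therefore

$$\sum_v\big(y_v^2|B_v|+x(y_v)^2\big)\ge\big(J-O(1/K)-o(1)\big)n. \tag{2}$$

Now fix the shape of the skeleton and the marks $y_v$. Multiply the weight of each tuple of bushes by the exponential of the left side of (2). By (1) and the product rule for exponential generating functions, these quantities sum to

$$\prod_v\Phi(ze^{y_v^2})\,e^{x(y_v)^2}=1 .$$

So the tuples satisfying (2) have weight at most $e^{-(J-O(1/K)-o(1))n}$.

A marked shape is a union of at most $CK^2+1$ descending paths. Each path is determined by its start, its length, and at most $K$ positions where the mark increases. There are thus only $n^{O_K(1)}$ marked shapes. Sum over them and let $K\to\infty$. ∎

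*Proof of (b).* Fix $y_*<y_c$. Solve $y'=x(y)$ with $y(0)=0$, up to the time $t_*$ at which $y=y_*$. Differentiating the equation for $x$ gives $y''=-\rho y$, where $\rho=(1-e^{-x(y)^2})^{-1}$. Integration by parts yields

$$I_1:=\int_0^{t_*}y'^2=\int_0^{y_*}x(y)\,dy\le\frac J2,\qquad I_2:=\int_0^{t_*}\rho y^2=I_1-y_*x(y_*).$$

Choose $y_*$ so close to $y_c$ that $I_1<(1+\gamma)I_2$.

For $1\le i\le t_*n$, put $y_i=y(i/n)$. Sample independent rooted trees $B_i$, giving a tree on $[k]$ probability $e^{x(y_i)^2}(ze^{y_i^2})^k/k!$. The sizes $|B_i|$ have means $\rho(i/n)$ and bounded variances. With probability at least $\frac12$, we have $\sum_i|B_i|=O(n)$ and $|\sum_iy_i^2|B_i|-I_2n|\le n^{2/3}$. The tuples with these properties therefore have weight at least $\frac12e^{-(I_1+I_2+o(1))n}$.

Join the roots of the $B_i$ into a path, rooted at the first. A tree of size $m$ arises from at most $m$ tuples, and there are $O(n)$ possible sizes. So one size carries weight at least $e^{-(J+\gamma)n}$.

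On a pendant copy, let $f=y_i$ on $B_i$. Each $B_i$ has volume $(2+\tau)|B_i|$, except that the last has one less. Thus $\mathcal E(f)\sim I_1/n$ and $\|f\|^2\sim(2+\tau)I_2n$. ∎

### A.3 Trees in the Random Graph

Put $L=(\log N)/d$ and $\varepsilon=L^{-1/2}$.

**Lemma 4.** *Under the hypotheses of Theorem 1, whp every $\varepsilon$-trap $T$ satisfies $|T|=O(L)$, $e(T)\le|T|$ and $\partial T\le6\varepsilon|T|$. If $d\to\infty$, then $|T|\le(1+o(1))L$.*

*Proof.* Let $c_0=(d-1-\log d)/d$ and $\eta=\min(c_0/2,1/(3d^2))$. Whp,

$$e(S)\le2|S|\quad\text{whenever }|S|\le\eta N, \tag{3}$$

because the failure probability is at most $\sum_{m\le\eta N}(e^3d^2m/16N)^m=o(1)$.

*Large traps for fixed $d$.* We use the following result of Luczak & McDiarmid (2001). For every $\alpha>0$ there is $\beta>0$ such that whp every partition of the giant component into two parts of at least $\alpha N$ nodes is crossed by at least $\beta N$ edges.

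A trap with more than $\eta N$ nodes lies in the giant component and has $\partial T=o(N)$. Its complement in that component has volume at least $\eta N$, and hence, by (3), at least $\eta N/6$ nodes. This contradicts the quoted result.

*Large traps for $d\to\infty$.* Whp, for every $S=S_1\sqcup S_2$ with $|S|>\eta N$,

$$e(S),\ \partial S\text{ and }e(S_1,S_2)\text{ lie within }d^{2/3}|S|\text{ of their means.} \tag{4}$$

Here $e(S_1,S_2)$ counts edges between the two parts. Indeed, there are $e^{O(|S|\log d)}$ choices of each size, and Chernoff's bound is $e^{-\Omega(d^{1/3}|S|)}$. By (4), a trap with more than $\eta N$ nodes would have $\operatorname{vol}T\sim d|T|$ and $|T|\le(\frac12+o(1))N$. Then $\partial T\ge(\frac12-o(1))\operatorname{vol}T$, a contradiction.

*Small traps.* If $m=|T|\le\eta N$, then (3) gives $\partial T\le6\varepsilon m$. Let $\mathcal F$ be a family of rooted trees on $[m]$. By Chernoff's bound, the expected number of sets with $\partial T\le6\varepsilon m$ and a spanning tree in $\mathcal F$ is at most

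$$\binom Nm|\mathcal F|\,p^{m-1}\Pr\big[\mathrm{Bin}(m(N-m),p)\le6\varepsilon m\big]\le N\,w(\mathcal F)\,e^{dm(m/N+o(1))}. \tag{5}$$

All rooted trees on $[m]$ together have weight at most $(ez)^m=e^{-c_0dm}$. So (5) is at most $Ne^{-(c_0-\eta-o(1))dm}$, which gives both size bounds. Requiring two further internal edges multiplies (5) by at most $m^4p^2$. The resulting sum over $m=O(L)$ is $o(1)$. ∎

**Lemma 5.** *Let $\liminf d>1$ and $d,m=O(\log N)$. Let $\mathcal F$ be a family of rooted trees on $[m]$ with $w(\mathcal F)\ge N^{\gamma-1}$, where $\gamma>0$ is fixed. Then whp the giant component contains two disjoint, non-adjacent pendant copies of trees in $\mathcal F$.*

*Proof.* Write $G=G_1\cup G_2$, where $G_1$ and $G_2$ are independent with edge probabilities $p_1$ and $q=1/(N\log^2N)$. Let $Y$ count the components of $G_1$ that belong to $\mathcal F$ for some choice of root. Then

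$$\mathbb EY\ge(1-o(1))\frac{Nw(\mathcal F)}{md},\qquad\mathbb EY(Y-1)\le(\mathbb EY)^2(1-p_1)^{-m^2}.$$

By Chebyshev's inequality, whp we can choose $\lceil\log^3N\rceil$ such components. Whp $G_1$ also has a component of linear size, and no edge of $G_2$ has both ends in the chosen trees.

Consider the edges of $G_2$ from a chosen tree to the unchosen nodes. With probability $\Omega(1/\log^2N)$ there is exactly one, and it joins the root to the large component. These events are independent, so whp at least two occur. ∎

### A.4 Completion of the Proof

*Upper bound on $\mu$.* By min–max, two copies $T,T'$ from Lemma 5 bound the gap of the giant component by $\max(\mu(T),\mu(T'))$. For fixed $d$, use Lemma 3(b) with $n=(1-\gamma)\log N/(J+\gamma)$.

For $d\to\infty$, use paths with $m=\lfloor(1-\gamma)L\rfloor$ nodes, rooted at an end. Their total weight is $z^m\ge N^{\gamma-1}$. The function $\sin\frac{\pi j}{2m+1}$ has Rayleigh quotient asymptotic to $\pi^2/(4(2+\tau)m^2)$, and $J(d)\sim\pi d/2$. In both cases, let $\gamma\to0$.

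*Lower bound on $\mu$.* Let $T$ be an $\varepsilon$-trap with $m$ nodes, and let $g$ attain $\mu(T)$. Choose a spanning tree $\mathsf t$ of $T$, rooted at a node with an outgoing edge. Then $\mathcal E_{\mathsf t}(\bar g)\le\mathcal E(g)$. In the identity

$$\|g\|^2=\tau\sum_vg_v^2+\sum_{uv\in E}(g_u^2+g_v^2),$$

the tree edges contribute at most $2\sum_v\bar g_v^2$, and the outgoing edges at most $\mathcal E(g)$. By Lemma 4 there is at most one other edge in $T$. It contributes at most $2\max\bar g^2\le2m\mathcal E(g)$. Hence

$$\frac1{\mu(T)}\le\frac{2+\tau}{\nu(\mathsf t)}+O(L).$$

If $d\to\infty$, Lemmas 2 and 4 give $\nu(\mathsf t)^{-1/2}\le(2/\pi+o(1))L$. If $d$ is fixed, take $n=(1+\gamma)\log N/J$. By (5) and Lemma 3(a), the expected number of sets of size $O(L)$ with $\partial T\le6\varepsilon|T|$ and a spanning tree satisfying $\nu(\mathsf t)\le n^{-2}$ is at most $N^{-\gamma+o(1)}$.

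In both cases, whp every trap has $\mu(T)^{-1/2}\le(1+o(1))\sqrt{2+\tau}\,\log N/J$. Lemma 1 completes the bound, since $1/\varepsilon=o(L)$.

*Negative eigenvalues for $\tau=1$.* We have

$$f^\top(\tilde D+\tilde A)f=\sum_{uv\in E}(f_u+f_v)^2+2\sum_vf_v^2 .$$

For fixed $d$, all degrees are at most $\log N$ whp. So $1+\lambda_{\min}(P)\ge1/\log N\gg\mu$.

For $d\to\infty$, we use the dual Cheeger inequality of Bauer & Jost (2013):

$$1+\lambda_{\min}(P)\ge\tfrac12(1-\bar h)^2,\qquad\bar h=\max_{S=S_1\sqcup S_2}\frac{2e(S_1,S_2)}{\operatorname{vol}S} .$$

The ratio is at most $\frac45$ for $|S|\le\eta N$ by (3), and at most $\frac12+o(1)$ for larger sets by (4). So $1+\lambda_{\min}(P)\ge\frac1{50}\gg\mu$. In both cases, $\lambda=1-\mu$. ∎

## B Proof of Theorems 2 and 3

From now on $\tau=1$, and $\varepsilon>0$ is a small constant. A node is *irregular* if $|\deg v-d|>\varepsilon d$, and *small* if $\deg v\le d^{3/4}$.

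### B.1 Preliminary Lemmas

**Lemma 6.** *If $d\to\infty$ and $p\to0$, then whp, for all $f$,*

$$\big|f^\top(\tilde A-p\mathbf 1\mathbf 1^\top)f\big|\le\sum_v\Big((1+\varepsilon)\sqrt d+\frac{\deg v}{\sqrt d}\Big)f_v^2 .$$

*Proof.* Let $H=(A-\mathbb EA)/\sqrt d$. We use two results of Benaych-Georges et al. (2020). First, the non-backtracking matrix of $H$ has spectral radius at most $1+o(1)$ whp. Second, a number $t$ with $t^2\ne H_{uv}^2$ for all $u,v$ is an eigenvalue of that matrix if and only if

$$I+\operatorname{diag}\Big(\sum_u\frac{H_{uv}^2}{t^2-H_{uv}^2}\Big)-\Big(\frac{tH_{uv}}{t^2-H_{uv}^2}\Big)_{u,v}$$

is singular. This symmetric matrix tends to $I$ as $t\to\pm\infty$. It is therefore positive definite for all real $|t|\ge t_0:=1+\varepsilon/2$.

Take $t=\pm t_0$ and multiply by $t_0$. Up to sign, the off-diagonal entries become $H_{uv}+H_{uv}^3/(t_0^2-H_{uv}^2)$. Bounding the cubic part by its absolute row sums gives

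$$\pm H\preceq t_0I+\operatorname{diag}\Big(\sum_u\frac{H_{uv}^2}{t_0-|H_{uv}|}\Big)\preceq(t_0+p)I+\frac Dd .$$

Finally, $\tilde A-p\mathbf 1\mathbf 1^\top=\sqrt d\,H+(1-p)I$. ∎

**Lemma 7.** *Let $d/\log N\to b\in(0,\infty)$. There is $k_0=k_0(b,\varepsilon)$ such that, for every fixed $R$, whp every connected subgraph of diameter at most $R$ has at most one cycle, at most $1/b$ small nodes, and at most $k_0$ irregular nodes. Whp no cycle consists of small nodes.*

*Proof.* Every violation is witnessed by a connected subgraph of bounded size. The expected number of such subgraphs is $N^{1+o(1)}$, and each independent cycle costs a factor $N^{-1+o(1)}$. The numbers of edges from its nodes to the outside are independent binomials, which differ from the degrees by $O(1)$. So each small node costs a factor $N^{-b+o(1)}$, and each irregular node costs at most $N^{-b\varepsilon^2/4}$. Apply Markov's inequality. ∎

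We also use a standard bound for a rooted forest. For $r>0$, summing $2|f_vf_{v^-}|\le rf_v^2+f_{v^-}^2/r$ over its edges gives

$$2\sum_{uv\text{ in the forest}}|f_uf_v|\le\sum_v\Big(r\,\mathbf 1_{\{v\text{ is not a root}\}}+\frac{\#\text{children of }v}r\Big)f_v^2. \tag{6}$$

### B.2 Proof of Theorem 2

Paths with $m$ nodes have total weight $z^m=N^{-mb+o(1)}$. Lemma 5 therefore gives $\lambda\ge\Lambda_m$ whp.

Let $S$ be the set of small nodes. By Lemma 7, the components of $G[S]$ are trees with at most $m$ nodes, and every node has at most $m$ small neighbours. Cauchy–Schwarz over edges bounds the norm of the block $P_{SS^c}$ by $\sqrt m\,d^{-3/8}$. By Lemma 6, the block $P_{S^cS^c}$ is within $O(d^{-1/4})$ of a rank-one matrix. Thus $P$ is within $o(1)$ of the direct sum of $P_{SS}$ and a rank-one matrix.

Consider a component $T$ of $G[S]$.

- Suppose $T$ has outgoing edges. Deleting all but one increases the entries of the non-negative matrix $P_{TT}$. Perron–Frobenius and Lemma 2 then give $\|P_{TT}\|_2\le\Lambda_m$.
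- Suppose $T$ is a component of $G$. Its eigenvalues other than $1$ are at most $\Lambda_m$, by the previous case applied to a nodal domain. They are at least $-\frac12\ge-\Lambda_m$, by (6) with $r=2$.

Let $k$ be the number of components of the second kind. By Weyl's inequality, at most $k+1$ eigenvalues of $P$ have modulus above $\Lambda_m+o(1)$. Since $G$ has at least $k+1$ components, all of these equal $1$. ∎

### B.3 Proof of Theorem 3

Put $\lambda_0=1/\kappa+\kappa/d\ge2/\sqrt d$ and $r=d/\kappa\ge\sqrt d$. Discard isolated nodes, and fix a large integer $R$. Passing to a subsequence, we may assume that $d/\log N\to b\in(\frac12,\infty]$. If $b=\infty$, then whp there are no irregular nodes, and the set $U$ below is empty.

*Upper bound near irregular nodes.* Let $U$ consist of the nodes within distance $R$ of an irregular node. Each component of $G[U]$ has at most $k_0$ irregular nodes. Otherwise $k_0+1$ of them would be linked by paths of length at most $2R+1$, contradicting Lemma 7. Each component therefore has bounded diameter and at most one cycle.

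Delete at most $k_0$ edges from each component to obtain a forest with exactly one irregular node in each tree. Root the trees at those nodes. Since $b>\frac12$, no edge joins two small nodes. So every off-diagonal entry of $P$ is at most $(d^{3/4}\kappa)^{-1/2}\le d^{-1/8}\lambda_0$, and the deleted edges contribute $o(\lambda_0)$ in norm.

Apply (6) to the forest, add the self-loops, and divide the coefficient of $f_v^2$ by $\deg v+1$. At a root, the result is at most

$$\frac1{\delta+1}+\frac1r\le\lambda_0 .$$

At any other node, it is at most

$$\frac{1+r}{(1-\varepsilon)d}+\frac1r\le(1+2\varepsilon)\lambda_0 .$$

Hence $\|P_{UU}\|_2\le(1+3\varepsilon)\lambda_0$.

*Upper bound on the whole graph.* We use the IMS localization formula from the theory of Schrödinger operators. Let $\theta_v=\frac\pi2\min(1,\ell_v/R)$, where $\ell_v$ is the distance from $v$ to the irregular nodes. For a Euclidean unit vector $\xi$, put $\xi'=\xi\cos\theta$ and $\xi''=\xi\sin\theta$, entrywise. Then

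$$\xi^\top P\xi=\xi'^\top P\xi'+\xi''^\top P\xi''+\sum_{u,v}P_{uv}\xi_u\xi_v\big(1-\cos(\theta_u-\theta_v)\big).$$

Only edges inside $U$ contribute to the last sum, so its modulus is at most $\frac{\pi^2}{8R^2}\|P_{UU}\|_2$. The vector $\xi'$ is supported on $U$. The vector $\xi''$ is supported on regular nodes, where Lemma 6 puts $P$ within $(2+O(\varepsilon))/\sqrt d$ of a positive semidefinite rank-one matrix.

Since $|\xi'|^2+|\xi''|^2=1$, the whole matrix $P$ is within $(1+O(\varepsilon+R^{-2}))\lambda_0$ of such a rank-one matrix. By Weyl's inequality, every eigenvalue except the largest has modulus at most $(1+o(1))\lambda_0$. As $\lambda_0\le\frac12+o(1)$, this also shows that the non-isolated nodes form one component.

*Lower bound when $\delta+1\ge\sqrt d$.* The spectral distribution of $A/\sqrt d$ tends to the semicircle law on $[-2,2]$ whenever $d\to\infty$ and $p\to0$ (Tran et al., 2013). So $A$ has $\Omega(N)$ eigenvalues above $(2-\varepsilon)\sqrt d$. The span of their eigenvectors contains a two-dimensional space that vanishes on the $o(N)$ irregular nodes. Min–max gives $\lambda\ge(2-O(\varepsilon))/\sqrt d$.

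*Lower bound when $\kappa=\delta+1<\sqrt d$.* Here $b<\infty$. A function supported on a set of volume $N^{o(1)}$ has normalized squared overlap $N^{-1+o(1)}$ with the constants. It therefore suffices to find such a function with $f^\top\tilde Af/\|f\|^2$ close to $\lambda_0$.

Let $v$ have degree $\delta$. If $\kappa\le d^{1/4}$, the indicator of $v$ gives $1/\kappa\sim\lambda_0$. Otherwise, Lemma 7 provides a tree of depth $R$ rooted at $v$ whose other nodes are all regular. We can take $v$ to have $\lfloor(1-\varepsilon)\kappa\rfloor$ children, and every other internal node to have $\lfloor(1-2\varepsilon)d\rfloor$ children.

Set $f=r^{-j}$ at depth $j$, and $f=0$ off the tree. Put $\omega=\kappa^2/d<1$ and $\Sigma=\sum_{j=0}^R\omega^j$. Up to factors $1+O(\varepsilon R)$, depth $j$ contributes $\kappa\omega^j$ to $\|f\|^2$. Likewise, the tree edges entering depth $j\ge1$ contribute $2\omega^j$ to $f^\top\tilde Af$. The self-loop at $v$ contributes $1$, and all other terms are non-negative. Since $1/\Sigma\le1-\omega+1/(R+1)$,

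$$\frac{f^\top\tilde Af}{\|f\|^2}\ge(1-O(\varepsilon R))\frac{2-1/\Sigma}{\kappa}\ge\big(1-O(\varepsilon R+1/R)\big)\frac{1+\omega}\kappa .$$

The last fraction equals $\lambda_0$. Let $\varepsilon\to0$ and then $R\to\infty$. ∎

## C Proof of Theorem 4

ReLU commutes with positive row scaling, so $Z^{(l+1)}=\sigma(QZ^{(l)}W_l)$ with $Q=\tilde D^{-1}\tilde A$. Put $\operatorname{dev}(Z)=\min_a\|Z-\mathbf 1a^\top\|_F$. Since $\sigma$ is $1$-Lipschitz, $\operatorname{dev}(\sigma(ZW))\le\|W\|_2\operatorname{dev}(Z)$.

Let $B$ consist of the irregular nodes and their neighbours. The Chernoff and Markov inequalities give $|B|\le Ne^{-c_1d}$ whp, for some $c_1=c_1(\varepsilon)>0$.

Let $Z$ have rows of norm at most $1$, and let $Y$ be $Z$ with its mean row subtracted. The rows of $Y$ and $QY$ have norm at most $2$. Let $Y'$ be $Y$ with the irregular rows set to zero, so that $|\mathbf 1^\top Y'|\le2|B|$. Outside $B$, the matrix $QY$ agrees with

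$$QY'=\tilde D^{-1}(\tilde A-p\mathbf 1\mathbf 1^\top)Y'+p\tilde D^{-1}\mathbf 1\mathbf 1^\top Y' .$$

By Lemma 6, the block of $\tilde A-p\mathbf 1\mathbf 1^\top$ on regular nodes has norm at most $(2+2\varepsilon)\sqrt d$. Hence

$$\operatorname{dev}(QZ)\le\|QY\|_F\le\frac{2+O(\varepsilon)}{\sqrt d}\operatorname{dev}(Z)+O\big(\sqrt{|B|}\big).$$

For $\varepsilon$ small in terms of $\gamma$, this gives

$$\operatorname{dev}(Z^{(l+1)})\le(1-\gamma/2)\operatorname{dev}(Z^{(l)})+O\big(\sqrt{dN}\,e^{-c_1d/2}\big).$$

Iterate from $\operatorname{dev}(Z^{(0)})\le\sqrt N$ and divide by $\sqrt N$. ∎
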